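\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ud}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Finite fuel and infinite local time]{Finite fuel and infinite local time\\ on generic $C^1$ hypersurfaces of $\R^d$, $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{singular control, finite fuel, local time on surfaces, Tanaka's formula, Lipschitz subharmonic functions}

\begin{document}

\begin{abstract}
An agent steers a $d$-dimensional Brownian motion with a singular control and collects the running gain $\phi(x_d-\gamma(x_1,\dots,x_{d-1}))$, where $\phi\ge0$ is integrable and $\gamma$ is a Lipschitz function on the unit cube. For affine $\gamma$, Tanaka's formula bounds the expected gain in terms of the fuel. We show that such a bound holds for all $\phi$ if and only if the area measure of the graph of $\gamma$ is dominated by the Laplacian of a Lipschitz function.

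Our main result is that this fails when $d\ge3$, for a dense $G_\delta$ set of $C^1$ functions $\gamma$. For a suitable $\phi$ the value is then infinite for every positive amount of fuel, whatever its price. Moreover, an It\^o process with unit diffusion matrix and integrable drift can accumulate infinite local time on the graph in finite time. Neither can happen when $d=2$.
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with finiteness of the value in the problem of singular control with discretionary stopping
\[
\sup_{\tau,\xi}\ \E\Big[\int_0^\tau\phi\big(X^d_s-\gamma(X^1_s,\dots,X^{d-1}_s)\big)\,\ud s-c\,V_\tau\Big],\qquad X=x+W+\xi .
\]
Here $W$ is a Brownian motion, $\tau$ is a stopping time bounded by a fixed maturity, and $V$ is the variation of the control $\xi$, that is, the fuel spent. The function $\phi\ge0$ is integrable but possibly unbounded, so the agent may be paid at a very high rate near the graph $\Gamma$ of $\gamma$. No gain is collected where $\gamma$ is not defined.

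De Angelis and Milazzo \cite{DM} prove the dynamic programming principle for a class of such problems, with finite or infinite fuel. They impose no growth condition on the running gain, and finiteness of the value is instead one of their standing hypotheses \cite[Assumption 3.8]{DM}. For gains with local singularities there are two classical ways to verify it. Krylov's estimates \cite{Kr,Kr2} cover gains in $L^d$. Tanaka's formula covers gains that are merely integrable, provided they depend on one coordinate, because it bounds the expected local time on a hyperplane in terms of the fuel. We ask whether the hyperplane can be replaced by a $C^1$ hypersurface.

There are good reasons to expect so. Brownian motion has an integrable local time on every Lipschitz graph (see, e.g., Bass \cite{Ba}). For semimartingales, local time on $\Gamma$ is available from Peskir's work \cite{Pe} whenever $\gamma(X^1,\dots,X^{d-1})$ is again a semimartingale. The bound in terms of the fuel holds for convex $\gamma$ and for $\gamma\in C^{1,\alpha}$ (Remark \ref{rem:ex}), and it holds for every Lipschitz graph in the plane (Proposition \ref{prop:plane}). Nevertheless, in every dimension $d\ge3$ the answer is negative for a generic $C^1$ function $\gamma$. For a suitable $\phi$ the value is finite without fuel and infinite with any positive amount of it.

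The closest earlier result appears to be that of Bogachev, Popova and Shaposhnikov \cite{BPS} on probability solutions of the stationary Fokker--Planck equation $\Delta\rho=\dv(b\rho)$. Such a density has Sobolev regularity if $b\in L^p(\rho)$ for some $p>1$. Building on Ornstein's non-inequality \cite{Or}, they show that $\rho$ can fail to be in $W^{1,1}$ when $p=1$. That leaves open whether $\rho$ still obeys the trace inequality of $W^{1,1}$, as it does on hyperplanes and, in the plane where their example lives, on all Lipschitz graphs. Corollary \ref{cor:FP} shows that for $d\ge3$ even the trace inequality fails on $C^1$ surfaces. There is also a potential-theoretic reading. By Mattila and Paramonov \cite{MP}, every compact subset of a Lipschitz graph with positive area supports the non-zero Laplacian of a Lipschitz function. We find that on a generic $C^1$ graph no Lipschitz subharmonic function has a Laplacian dominating the area of an open piece.

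The proof combines two observations. First, a Lipschitz function whose Laplacian dominates the length of a suitable W-shaped curve cannot be constant on that curve, nor close to constant. In terms of control, the agent would profit greatly if pushes tangent to the curve were free. Second, on a surface of dimension at least two, tangential pushes are almost free. An agent who already pushes along the surface can add a perpendicular tangential component of size $\delta$ at a cost of order $\delta^2$. We repeat this on about $\delta^{-2}$ scales. The trade of a first-order gain against a second-order cost is Preiss's idea in the differentiability theory of Lipschitz functions \cite{Pr} (see also Dor\'e and Maleva \cite{DoM}). The iteration is a lamination, in the manner of Conti, Faraco and Maggi \cite{CFM}. The construction is qualitative, and we do not identify the modulus of continuity of $\nabla\gamma$ at which the phenomenon disappears.

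Section \ref{sec:not} fixes the notation, Section \ref{sec:pb} formulates the problem and Section \ref{sec:main} states the results. Section \ref{sec:crit} reduces the control problem to a question on Lipschitz functions, which Section \ref{sec:con} answers. The planar case is treated in the appendix.

\section{Notation and terminology}\label{sec:not}

\begin{itemize}
\item[\bf(a)] We take $d\ge2$ and set $n=d-1$ and $Q=(0,1)^n$. Points of $\R^d$ are written $x=(y,t)$ with $y\in\R^n$. The Euclidean and $\ell^1$ norms are $|x|$ and $|x|_1$, and $|D|$ is the volume of a set $D$.
\item[\bf(b)] For a Lipschitz function $\gamma:\overline Q\to\R$, $\Gamma$ is its graph. For an open cube $Q'\subseteq Q$, $\mu_{\gamma,Q'}$ is the image of Lebesgue measure on $Q'$ under $y\mapsto(y,\gamma(y))$. We write $\mu=\mu_\gamma=\mu_{\gamma,Q}$. This measure is comparable to the area of $\Gamma$.
\item[\bf(c)] A \emph{profile} is an integrable Borel function $\phi:\R\to[0,\infty)$. We set
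\[
f_\phi(y,t)=\ind_Q(y)\,\phi(t-\gamma(y)),\qquad \phi_\eps=\eps^{-1}\ind_{(0,\eps)} .
\]
\item[\bf(d)] Differential inequalities are understood in the sense of distributions, and $\vartheta_\eta$ is an even mollifier of radius $\eta$. We abbreviate lower semicontinuous to l.s.c. The constant $C$ may change from line to line.
\end{itemize}

\section{Problem formulation}\label{sec:pb}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_s)$. As in \cite{DM}, a \emph{control} is an adapted, left-continuous process $\xi$ of locally bounded variation with $\xi_0=0$. The sum $V_s$ of the variations of its coordinates on $[0,s]$ is required to be integrable. The state is $X_s=x+W_s+\xi_s$. Fix an arbitrary price $c\ge0$. For a maturity $T>0$ and an amount of fuel $z\in[0,\infty]$, the value is
\[
v_\phi(T,x,z)=\sup\Big\{\E\Big[\int_0^\tau f_\phi(X_s)\,\ud s-cV_\tau\Big]\ :\ \tau\le T,\ V_T\le z\ \text{a.s.}\Big\}.
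\]
Conditioning on the first $n$ coordinates of $W$ shows that $v_\phi(T,x,0)\le\sqrt T\,\|\phi\|_1$.

The role of the absolute value in Tanaka's formula is played by the following functions. A \emph{Tanaka function} for $\gamma$ over $Q'$ is a Lipschitz function $u:\R^d\to\R$ such that
\[
\Delta u\ge\mu_{\gamma,Q'}\quad\text{on }\R^d .
\]
We omit the words `over $Q'$' when $Q'=Q$.

\begin{remark}\label{rem:ex}
If $\gamma$ is convex and Lipschitz on $\R^n$, then $u=(\gamma(y)-t)^+$ is convex, so $\Delta u\ge\partial_t^2u\ge\mu$. If $\gamma\in C^{1,\alpha}$, a single-layer potential with H\"older density, spread on a slightly larger surface, gives a Tanaka function.
\end{remark}

\section{Main results}\label{sec:main}

We begin with a criterion that applies to each given surface.

\begin{theorem}[{\bf Finiteness criterion}]\label{thm:crit}
Let $d\ge2$ and let $\gamma$ be Lipschitz. The following are equivalent.
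\begin{itemize}
\item[(a)] $\gamma$ has a Tanaka function.
\item[(b)] There is $C$ such that, for all profiles, initial points, controls and bounded stopping times,
\begin{equation}\label{eq:tan}
\E\int_0^\tau f_\phi(X_s)\,\ud s\le C\,\|\phi\|_1\,\E\big[|W_\tau|+V_\tau\big].
\end{equation}
\item[(c)] For every profile $\phi$ there are $T>0$, $x\in\R^d$ and $z>0$ with $v_\phi(T,x,z)<\infty$.
\end{itemize}
\end{theorem}

The next theorem is the main result.

\begin{theorem}[{\bf Explosion}]\label{thm:main}
Let $d\ge3$. Every $\gamma$ in a dense $G_\delta$ subset of $C^1(\overline Q)$ has the following properties.
\begin{itemize}
\item[(i)] $\gamma$ has no Tanaka function over any open cube $Q'\subseteq Q$.
\item[(ii)] There is an l.s.c.\ profile $\phi$ such that, for all $x\in\Gamma$ and $T,\eta>0$, some control $\xi_s=\int_0^sb_r\,\ud r$ with $\E V_T\le\eta$ gives
\begin{equation}\label{eq:expl}
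\int_0^Tf_\phi(X_s)\,\ud s=\infty\ \text{ a.s.},\qquad
\lim_{\eps\downarrow0}\int_0^Tf_{\phi_\eps}(X_s)\,\ud s=\infty\ \text{ in probability}.
\end{equation}
\item[(iii)] For this profile, $v_\phi(T,x,z)=\infty$ for all $T>0$, $x\in\R^d$ and $z\in(0,\infty]$.
\end{itemize}
\end{theorem}

The limit in \eqref{eq:expl} is the local time of $X$ on $\Gamma$. Since $\int f_\phi\rho\le\|\phi\|_1\|\partial_t\rho\|_1$ for $\rho\in W^{1,1}(\R^d)$, the following consequence strengthens the counterexample of \cite{BPS} when $d\ge3$.

\begin{corollary}\label{cor:FP}
Let $d\ge3$ and let $\gamma,\phi$ be as in Theorem \ref{thm:main}. There are a probability density $\rho>0$ and a vector field $b\in L^1(\rho\,\ud x)$ with $\Delta\rho=\dv(b\rho)$ on $\R^d$ and $\int f_\phi\,\rho\,\ud x=\infty$.
\end{corollary}

The last statement is included only to show that the restriction on the dimension is needed.

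\begin{proposition}\label{prop:plane}
If $d=2$, every Lipschitz $\gamma$ satisfies the conditions of Theorem \ref{thm:crit}.
\end{proposition}

The proof of Theorem \ref{thm:main} has two independent parts:
\begin{enumerate}
\item a dynamic programming argument, which turns the absence of a Tanaka function into an exploding control (Section \ref{sec:crit});
\item the construction of almost flat surfaces whose Tanaka functions must have large Lipschitz constants (Section \ref{sec:con}).
\end{enumerate}

\section{Tanaka functions and explosion of the local time}\label{sec:crit}

In this section $d\ge2$ and $\gamma$ is Lipschitz. Let $\varphi$ be smooth, with bounded first and second derivatives. In It\^o's formula for $\varphi(X_\tau)$, the terms due to $\xi$, jumps included, are at most $\Lip(\varphi)V_\tau$ in absolute value. Since $|X_\tau-x|\le|W_\tau|+V_\tau$, we get
\begin{equation}\label{eq:ito}
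\Big|\E\int_0^\tau\Delta\varphi(X_s)\,\ud s\Big|\le4\Lip(\varphi)\,\E\big[|W_\tau|+V_\tau\big].
\end{equation}
By the Hahn--Banach theorem, the occupation measure $\rho_0(\cdot)=\E\int_0^\tau\ind_{\{X_s\in\cdot\}}\ud s$ therefore satisfies
\begin{equation}\label{eq:occ}
\Delta\rho_0=\dv m_0,\qquad \|m_0\|\le4\,\E\big[|W_\tau|+V_\tau\big],
\end{equation}
for some vector measure $m_0$, where $\|m_0\|$ is its total variation.

We need some standard facts on additive functionals (see \cite[Ch.\ 6 and 8]{Dy} or \cite{Ba}). With $p_s$ the heat kernel, the function $\ell_h=\int_0^hp_s*\mu\,\ud s$ is uniformly continuous and at most $\sqrt h$. Hence Brownian motion has a continuous non-decreasing additive functional $L$ such that, from every initial point $x$,
\begin{equation}\label{eq:L}
\E L_h=\ell_h(x),\qquad \E L_h^2\le2\sqrt h\,\ell_h(x),\qquad \int_0^hf_{\phi_\eps}(x+W_s)\,\ud s\to L_h\ \text{ in $L^2$ as }\eps\downarrow0 .
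\end{equation}

A \emph{step control} is a control that moves only by jumps, at finitely many deterministic times. Between these times $X$ is a Brownian motion, and we define its local time $L$ by adding up the contributions of the pieces. A step control is a.s.\ a measurable functional of $W$, so it can also be applied to the increments of $W$ after a deterministic time (cf.\ \cite[Section 5]{DM}).

We introduce the auxiliary value function
\[
w(x)=\sup_{\xi\ \text{step}}\E\int_0^\infty e^{-s-V_s-L_s}\,\ud L_s\in[0,1],
\qquad\text{and set}\qquad Z=\{x\in\Gamma:w(x)=1\}.
\]

\begin{lemma}\label{lem:w}
The set $Z$ is closed. If $Z$ does not meet the graph of $\gamma$ over $\overline{Q'}$, then $\gamma$ has a Tanaka function over $Q'$.
\end{lemma}

\begin{proof}
An initial jump from $x$ to $x'$ gives $w(x)\ge e^{-|x-x'|_1}w(x')$. Thus $|w(x)-w(x')|\le|x-x'|_1$, and $Z$ is closed.

Consider the following step control. Do nothing until time $h$. If $x+W_h$ lies in a given large ball, jump to the nearest point of a finite $\eta$-net of that ball, and continue with an $\eta$-optimal step control for that point. Letting $\eta\downarrow0$ and then enlarging the ball, we obtain
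\[
w(x)\ge e^{-h}\,\E\big[1-e^{-L_h}+e^{-L_h}w(x+W_h)\big],
\]
where $L$ is the local time of $x+W$. Using $L_h-L_h^2\le1-e^{-L_h}\le L_h$, we deduce
\begin{align*}
e^hw(x)-\E w(x+W_h)&\ge\E\big[(1-e^{-L_h})(1-w(x+W_h))\big]\\
&\ge(1-w(x))\,\ell_h(x)-\E\big[L_h^2+L_h|W_h|_1\big].
\end{align*}
Integrate against a non-negative $\varphi\in C_c^\infty(\R^d)$. We have $\int\ell_h=h$, so by \eqref{eq:L} and the Cauchy--Schwarz inequality the last expectation contributes $O(h^{5/4})$. Moreover, $h^{-1}\ell_h\,\ud x\to\mu$ weakly. Dividing by $h$ and letting $h\downarrow0$ gives
\[
w-\tfrac12\Delta w\ge(1-w)\,\mu .
\]

Under the hypothesis of the lemma, $1-w\ge\eps_0>0$ on the graph over $\overline{Q'}$. Hence $u_0=-w/(2\eps_0)$ is bounded and Lipschitz, with $\Delta u_0\ge\mu_{\gamma,Q'}-1/\eps_0$. If $\chi\in C_c^\infty$ is non-negative and equals $1$ near $\Gamma$, then $\Delta(\chi u_0)\ge\mu_{\gamma,Q'}-C\ind_B$ for some ball $B$. The Newtonian (for $d=2$, logarithmic) potential $u_1$ solving $\Delta u_1=C\ind_B$ is Lipschitz. So $\chi u_0+u_1$ is a Tanaka function over $Q'$.
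\end{proof}

\begin{lemma}\label{lem:expl}
If $Z\ne\varnothing$, there is an l.s.c.\ profile $\phi$ for which assertion (iii) of Theorem \ref{thm:main} holds, and assertion (ii) holds at every $x\in Z$.
\end{lemma}

\begin{proof}
\textit{Step 1} (\textit{one unit of local time}). Let $x_*\in Z$ and $\eta>0$. We claim that, starting from $x_*$, some step control with no jumps in $[\eta,\infty)$ satisfies
\begin{equation}\label{eq:unit}
V_\eta\le\eta\ \text{ a.s.},\qquad\Pb(L_\eta\ge1)\ge\tfrac12 .
\end{equation}
Let $Y\le1$ be the integral in the definition of $w$, and let $\tau_1=\inf\{s:L_s=1\}$. On the event $\{\tau_1+V_{\tau_1}>\eta\}$, which includes $\{\tau_1=\infty\}$, we have $1-Y\ge e^{-1}(1-e^{-\eta})$. Since $w(x_*)=1$, this event has probability at most $1/2$ for some step control. Cancel all jumps of that control from the first one that would take $V$ above $\eta$, and all jumps in $[\eta,\infty)$. Outside the above event the path is unchanged up to $\tau_1$, which proves \eqref{eq:unit}.

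\smallskip
\textit{Step 2} (\textit{concatenation}). Fix $x_*\in Z$ and $j\in\mathbb N$, and start from any $x\in\R^d$. We run consecutive stages $k=j,j+1,\dots$ of lengths $4^{-k}$, which accumulate at time $T_j=\sum_{k\ge j}4^{-k}$. In stage $k$ we jump to $x_*$ and apply the control of Step 1, with $\eta=4^{-k}$, to the new increments of $W$. The local times earned in the stages are independent, so their sum is a.s.\ infinite by \eqref{eq:unit}. If $W^{(k)}$ is the increment of $W$ over stage $k$, the total fuel is at most
\[
|x-x_*|_1+R_j,\qquad R_j=\sum_{k\ge j}\big(2\cdot4^{-k}+|W^{(k)}|_1\big),\qquad\E R_j\le C2^{-j}.
\]

\smallskip
\textit{Step 3} (\textit{removing the jumps}). The jumps occur at deterministic times $0=s_1<s_2<\cdots$ increasing to $T_j$. Choose $h_i\in(0,s_{i+1}-s_i)$ with $\sum\sqrt{h_i}<\infty$, and carry out the $i$-th jump at constant speed during $(s_i,s_i+h_i]$. The new control is absolutely continuous and uses the same fuel. On $J=\bigcup_i[s_i+h_i,s_{i+1}]$ the path is unchanged and does not depend on $x$. By \eqref{eq:L}, the local time previously earned on $[0,T_j)\setminus J$ has expectation at most $\sum\sqrt{h_i}$. The local time earned on $J$ is thus still a.s.\ infinite. Applying \eqref{eq:L} to finitely many intervals of $J$ at a time, we obtain
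\[
A_\eps:=\int_Jf_{\phi_\eps}(X_s)\,\ud s\to\infty\quad\text{in probability as }\eps\downarrow0 .
\]

\smallskip
\textit{Step 4} (\textit{the profile}). Restrict $x_*$ to a countable dense subset of $Z$ and enumerate the pairs $(x_*,j)$. Choose $\eps_k\downarrow0$ so that $\Pb(A_{\eps_k}<2^k)\le2^{-k}$ for the first $k$ pairs. Then $\phi=\sum_k2^{-k}\phi_{\eps_k}$ is an l.s.c.\ profile. By the Borel--Cantelli lemma, $\int_Jf_\phi(X_s)\,\ud s=\infty$ a.s.\ for every pair. Taking $x_*$ close to $x$ and $j$ large proves (ii) at $x\in Z$.

For (iii) we may assume $z<\infty$. Fix a pair with $T_j<T/2$ and $\Pb(R_j<z/2)>0$. Wait until time $T/2$, then use the above strategy, and switch the drift off if the fuel reaches $z$. The independent events $\{|x+W_{T/2}-x_*|_1<z/2\}$ and $\{R_j<z/2\}$ have positive probability. On their intersection the drift is never switched off, so the gain is infinite. The cost is always at most $cz$.
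\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:crit}}]
Assume (a), and let $u$ be a Tanaka function. Every profile lies below an l.s.c.\ function with almost the same integral. By monotone convergence it suffices to prove \eqref{eq:tan} for continuous $\phi$ with compact support. The function
\[
\varphi(y,t)=\int\phi(r)\,(u*\vartheta_\eta)(y,t-r)\,\ud r
\]
satisfies $\Lip(\varphi)\le\|\phi\|_1\Lip(u)$ and $\Delta\varphi\ge f_\phi*\vartheta_\eta$. Apply \eqref{eq:ito} and let $\eta\downarrow0$. Since $f_\phi$ is l.s.c., Fatou's lemma gives (b).

Clearly (b) gives $v_\phi(T,x,z)\le C\|\phi\|_1(\sqrt{dT}+z)$, and hence (c). If (a) fails, then $Z\ne\varnothing$ by Lemma \ref{lem:w}, and (c) fails by Lemma \ref{lem:expl}.
\end{proof}

\section{Surfaces without Tanaka functions}\label{sec:con}

Fix $K\ge1$ and $\beta\in(0,1/5)$. The first two lemmas take place in the plane, with coordinates $(s,t)$. For $R\in(0,1/8)$ consider the W-shaped function
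\[
\psi(s)=\begin{cases}-\beta|s|,&|s|\le R,\\ \beta(|s|-2R),&R\le|s|\le1.\end{cases}
\]
Let $S=(-1,1)\times\R$, and let $\mu_\psi$ be the image of Lebesgue measure on $(-1,1)$ under $s\mapsto(s,\psi(s))$. The \emph{trace} of a Lipschitz function $U$ on $\R^2$ is $G(s)=U(s,\psi(s))$.

\begin{lemma}\label{lem:W}
If $R$ is small enough, no $K$-Lipschitz function $U$ with $\Delta U\ge\mu_\psi$ on $S$ has a trace whose derivative $G'$ is a constant multiple of $\psi'$.
\end{lemma}

\begin{proof}
Suppose that $G'=c_0\psi'$. As $|G'|\le2K$ and $|\psi'|=\beta$, we have $|c_0|\le2K/\beta$. After subtracting $c_0t$ and a constant, we may assume that $U$ vanishes on the graph of $\psi$ and is $K'$-Lipschitz, where $K'=3K/\beta$. Let $U_+$ equal $\max(U,0)$ above the graph and $0$ elsewhere. Define $U_-$ in the same way below the graph. Both functions are continuous and subharmonic in $S$.

Set $\alpha=\pi/(\pi-2\arctan\beta)>1$. We use the following elementary estimate. Suppose that a continuous subharmonic function $H\ge0$ on a disc $B(x_0,r_0)$ vanishes outside a sector with vertex $x_0$ and opening $\pi/\alpha$. Then
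\begin{equation}\label{eq:sector}
H(x)\le2\,(|x-x_0|/r_0)^\alpha\sup H .
\end{equation}
Indeed, the $\alpha$-th power maps the rescaled sector onto the unit half-disc, where the harmonic measure of the arc at a point $\zeta$ is at most $\frac4\pi\arctan|\zeta|$.

The function $U_+$ vanishes outside the sector $\{t>\beta|s|-2\beta R\}$, and it is at most $K'$ within distance $1/2$ of the vertex. Hence $U_+\le2K'(4R)^\alpha$ on $B(0,R)$. On $B(0,R)$ the function $U_-$ vanishes outside $\{t<-\beta|s|\}$ and is at most $K'R$. Hence $U_-\le2K'R(r/R)^\alpha$ on $\partial B(0,r)$ for $r<R$.

On the other hand, $U(0)=0$ and $\mu_\psi(B(0,r))\ge r$ for $r<R$. By Jensen's formula, the mean of $U$ over $\partial B(0,r)$ is at least $r/2\pi$. Therefore
\[
\frac1{2\pi}\le2K'\max\Big\{\frac{(4R)^\alpha}r,\ \Big(\frac rR\Big)^{\alpha-1}\Big\}.
\]
With $r=R^{(1+\alpha)/2}$, the right-hand side tends to $0$ as $R\downarrow0$, a contradiction.
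\end{proof}

We fix such an $R$. By convexity, a single linear functional detects the obstruction for all $U$ at once.

\begin{lemma}\label{lem:a}
There are a step function $a$ on $(-1,1)$ with $\int a\psi'=0$, and a number $\sigma\in(0,\beta)$, with the following property. If $U$ is $K$-Lipschitz, $0\le q\le\sigma$ and
\begin{equation}\label{eq:pert}
U_{ss}+(1+q^2)U_{tt}\ge\mu_\psi-\sigma\quad\text{on }S,
\end{equation}
then the trace of $U$ satisfies $\frac12\int_{-1}^1aG'\,\ud s\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal G\subset L^2(-1,1)$ be the set of derivatives of traces of $K$-Lipschitz functions with $\Delta U\ge\mu_\psi$ on $S$. It is convex, and it is weakly compact by the Arzel\`a--Ascoli theorem. By Lemma \ref{lem:W} it does not meet the line $\R\psi'$. The Hahn--Banach theorem gives $a\in L^2$, orthogonal to $\psi'$, with $\frac12\int aG'\ge3$ on $\mathcal G$. Replace $a$ by its averages over the intervals of a fine partition containing the points $0$ and $\pm R$. It remains orthogonal to $\psi'$. Since $\mathcal G$ is bounded, we still have $\frac12\int aG'\ge2$ on $\mathcal G$.

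If no $\sigma$ worked, there would be counterexamples $U_k$ with $\sigma_k\to0$ and $U_k(0)=0$. A locally uniform limit of a subsequence would give $G'\in\mathcal G$ with $\frac12\int aG'\le1$.
\end{proof}

We now return to $\R^d$. The trace of a Tanaka function $u$ for $\gamma$ is $g(y)=u(y,\gamma(y))$. The Arzel\`a--Ascoli theorem gives the following closure property, over any cube $Q'$.
\begin{itemize}
\item[(C)] Suppose that $\gamma_k\to\gamma$ uniformly and that $u_k$ are $K$-Lipschitz Tanaka functions for $\gamma_k$ with $u_k(0)=0$. Then a subsequence converges locally uniformly to a $K$-Lipschitz Tanaka function for $\gamma$, and the traces converge uniformly.
\end{itemize}

\begin{proposition}\label{prop:lam}
Let $d\ge3$. There is $\gamma\in C_c^\infty(Q)$ with $|\nabla\gamma|\le5\beta$ that has no $K$-Lipschitz Tanaka function.
\end{proposition}

\begin{proof}
Suppose not. Call $\gamma$ \emph{admissible} if it is $5\beta$-Lipschitz with compact support in $Q$. By mollification and (C), every admissible $\gamma$ has a $K$-Lipschitz Tanaka function. For a bounded field $M:Q\to\R^n$ set
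\[
I(\gamma,M)=\inf_g\int_Q\langle M,\nabla g\rangle\,\ud y,
\]
where $g$ ranges over the traces of all these functions. Since $|\nabla g|\le2K$,
\begin{equation}\label{eq:I}
|I(\gamma,M)|\le2K\|M\|_1 .
\end{equation}
We will make $I$ large while keeping $\|M\|_1$ bounded. Let $a$ and $\sigma$ be as in Lemma \ref{lem:a}, let $A=\max(1,\|a\|_\infty)$, and fix $\delta\in(0,1/4)$. As $n\ge2$, we can also fix a two-dimensional subspace $\Pi\subseteq\R^n$.

\smallskip
\textit{Step 1} (\textit{configurations}). A \emph{configuration} consists of an admissible $\gamma$, a bounded field $M$, and finitely many disjoint open sets $P\subseteq Q$, called \emph{cells}. Each cell carries a weight $\lambda>0$ and vectors $e,p\in\Pi$ such that
\[
\nabla\gamma=p\ \text{ and }\ M=\lambda e\ \text{ on }P,\qquad|p|\le2\beta,\qquad|e|\ge1,\qquad|\kappa|<\sigma,
\]
where $\kappa=\langle e,p\rangle$. We also require $\sum_P\lambda|P|\le1$, and we set
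\[
\Phi=\sum_P\lambda|P|\,(1-\kappa^2/\sigma^2).
\]
We claim that every configuration can be replaced by another one, marked by primes, with
\begin{align}
\|M'\|_1&\le\|M\|_1+A^2\delta^2,\label{eq:c1}\\
\Phi'&\ge\Phi-2A^2\delta^2/\sigma^2,\label{eq:c2}\\
I(\gamma',M')&\ge I(\gamma,M)+\delta(\Phi-2\delta^2).\label{eq:c3}
\end{align}

\smallskip
\textit{Step 2} (\textit{corrugating the cells}). For each cell choose a unit vector $\nu\in\Pi$ orthogonal to $e$. Write $p=q+\theta\nu$, where $q=\kappa e/|e|^2$. Then $|q|<\sigma$ and $|\theta|\le2\beta$. Inside each cell choose finitely many disjoint closed cubes $D$ with an edge parallel to $\nu$, in such a way that, summing over all cells,
\begin{equation}\label{eq:cover}
\sum_D\lambda|D|\ge\sum_P\lambda|P|-\delta^2 .
\end{equation}
For each $D$ take a smooth cut-off $0\le\chi\le1$ that equals $1$ on $D$. We choose the supports to be compact, mutually disjoint and contained in the respective cells.

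Write $D=\{y_0+r\nu+\bar y:0\le r\le l,\ \bar y\in\bar D\}$, where $\bar D$ is a cube of side $l$ in $\nu^\perp$. For $k\in\mathbb N$ put
\[
h=\frac l{4k},\qquad s=s(y)=\frac{\langle y-y_0,\nu\rangle}h-1 .
\]
Thus $s$ ranges over $[-1,4k-1]$ on $D$. The $k$ subsets of $D$ where $|s-4j|<1$, $j=0,\dots,k-1$, will be called \emph{slabs}. They fill half of $D$.

Let $\zeta$ be a $4$-periodic Lipschitz function with $\zeta'=\psi'-\theta$ on $(-1,1)$ and $\zeta'=\theta$ on $(1,3)$. It exists because $\psi$ is even. We also read the arguments of $a$ and $\psi'$ modulo $4$. Define
\[
\gamma_k=\gamma+h\chi\,\zeta(s)\ \text{ on }\operatorname{supp}\chi,\qquad
M_k=\begin{cases}2\lambda\,(e+\delta a(s)\nu)&\text{on the slabs},\\0&\text{on the rest of }D,\end{cases}
\]
and leave $\gamma$ and $M$ unchanged elsewhere. Then $\gamma_k\to\gamma$ uniformly. On $\operatorname{supp}\chi$ we have
\[
\nabla\gamma_k=q+(\theta+\chi\zeta')\nu+O(1/k).
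\]
The coefficient of $\nu$ is a convex combination of $\theta$ and either $\psi'$ or $2\theta$. Hence $|\nabla\gamma_k|\le\sqrt{17}\,\beta+O(1/k)$ there, and $\gamma_k$ is admissible for large $k$.

Cut the slabs into finitely many open boxes on which $a$ and $\psi'$ are constant. These boxes carry the data
\[
\lambda'=2\lambda,\qquad e'=e+\delta a\nu,\qquad p'=q+\psi'\nu,\qquad\kappa'=\kappa+\delta a\psi' .
\]
Note that $|p'|\le2\beta$, that $|e'|\ge1$, and that the boxes in $D$ have total weighted volume $\lambda|D|$. The new cells are the boxes with $|\kappa'|<\sigma$. For large $k$ this defines a configuration.

Since $\nu\perp e$ and $|e|\ge1$, we have $|e'|\le|e|+A^2\delta^2$, which gives \eqref{eq:c1}. Since $\int a\psi'=0$, the mean of $\kappa'^2$ over a slab is at most $\kappa^2+A^2\delta^2$. Discarding the boxes with $|\kappa'|\ge\sigma$ removes only non-positive terms from the sum defining $\Phi'$. Together with \eqref{eq:cover}, this gives \eqref{eq:c2}.

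\smallskip
\textit{Step 3} (\textit{the gain on a slab}). Let $u_k$ be a $K$-Lipschitz Tanaka function for $\gamma_k$, with trace $g_k$. On a given slab we can write, for suitable $y_1$ and $t_1$,
\[
\gamma_k(y_1+r\nu+\bar y)=t_1+\langle q,\bar y\rangle+h\psi(r/h),\qquad|r|<h,\ \bar y\in\bar D .
\]
Set $\tilde u(r,\bar y,t)=u_k(y_1+r\nu+\bar y,\ t_1+\langle q,\bar y\rangle+t)$. This change of variables preserves volume, and it turns $\Delta u_k$ into
\[
\tilde u_{rr}+(1+|q|^2)\tilde u_{tt}+\dv_{\bar y}\big(\nabla_{\bar y}\tilde u-2q\,\tilde u_t\big).
\]
The field under the divergence is bounded by $2K$. Average over $\bar y\in\bar D$, by testing with cut-offs that increase to $\ind_{\bar D}$. The ratio of perimeter to volume of $\bar D$ is $2(n-1)/l$, so the divergence term contributes at most $4Kn/l$. It follows that the $K$-Lipschitz function
\[
U(s,t)=\frac1{h|\bar D|}\int_{\bar D}\tilde u(hs,\bar y,ht)\,\ud\bar y
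\]
satisfies $U_{ss}+(1+|q|^2)U_{tt}\ge\mu_\psi-Kn/k$ on $S$. For $k\ge Kn/\sigma$ this implies \eqref{eq:pert}.

The derivative of the trace of $U$ is the mean of $\langle\nu,\nabla g_k\rangle$ over the corresponding cross-section of the slab. By Lemma \ref{lem:a}, the mean of $a(s)\langle\nu,\nabla g_k\rangle$ over each slab is therefore at least $1$. Consequently
\begin{equation}\label{eq:gain}
\int_{\text{slabs of }D}2\lambda\delta\,a(s)\langle\nu,\nabla g_k\rangle\,\ud y\ge\delta\lambda|D| .
\end{equation}

\smallskip
\textit{Step 4} (\textit{proof of \eqref{eq:c3}}). Choose $g_k$ that attains $I(\gamma_k,M_k)$ up to $1/k$. By (C), after adding constants and passing to a subsequence, $g_k$ converges uniformly to the trace $g$ of a $K$-Lipschitz Tanaka function for $\gamma$. The gradients converge weakly, so
\[
\lim_k\int_Q\langle M,\nabla g_k\rangle=\int_Q\langle M,\nabla g\rangle\ge I(\gamma,M).
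\]
On $D$, the difference $M_k-M$ is the sum of two fields. The first is $2\lambda\delta a(s)\nu$ on the slabs, which appears in \eqref{eq:gain}. The second is $\lambda\,\omega(s)e$, where $\omega=1$ on the slabs and $\omega=-1$ on the rest of $D$. As $e\in\nu^\perp$, the divergence theorem on the cross-sections gives
\[
\int_D\omega(s)\langle e,\nabla g_k\rangle\,\ud y=\int_0^l\omega\Big(\frac rh-1\Big)\Big(\int_{\partial\bar D}g_k(y_0+r\nu+\cdot\,)\,\langle e,\mathbf n\rangle\Big)\ud r ,
\]
where $\mathbf n$ is the outer normal of $\bar D$. The inner integral converges uniformly in $r$, while the bounded functions $\omega(r/h-1)$ converge weakly to $0$. So this term tends to $0$. By \eqref{eq:gain} and \eqref{eq:cover}, along the subsequence,
\[
\liminf_kI(\gamma_k,M_k)\ge I(\gamma,M)+\delta(\Phi-\delta^2).
\]
A large $k$ now gives \eqref{eq:c3}, and the claim is proved.

\smallskip
\textit{Step 5} (\textit{iteration}). Start from $\gamma=0$ and the single cell $Q$, with $\lambda=1$ and $M=e$ a unit vector of $\Pi$. Then $\Phi=\|M\|_1=1$ and $I\ge-2K$. Apply the claim $N=\lfloor\sigma^2/(4A^2\delta^2)\rfloor$ times. By \eqref{eq:c1} and \eqref{eq:c2}, we have $\|M\|_1\le2$ and $\Phi\ge1/2$ throughout. By \eqref{eq:c3}, each application increases $I$ by at least $\delta/4$. Hence \eqref{eq:I} yields
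\[
-2K+N\delta/4\le4K .
\]
But $A$ and $\sigma$ do not depend on $\delta$, so $N\delta\to\infty$ as $\delta\downarrow0$. This is a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
For $K\in\mathbb N$ and an open cube $Q'\subseteq Q$ with rational vertices, let $F_{K,Q'}$ be the set of $\gamma\in C^1(\overline Q)$ that have a $K$-Lipschitz Tanaka function over $Q'$. It is closed by (C). We show that its interior is empty.

Otherwise the interior contains some $\gamma$ that is affine, with slope $p$ say, on a ball in $Q'$, because such functions are dense in $C^1(\overline Q)$. Fix a similarity $\Lambda$ of $\R^d$, of ratio $r$, that maps $\overline Q\times\{0\}$ into this flat part of $\Gamma$. Let $\gamma_\beta$ be given by Proposition \ref{prop:lam}, with $K'=(2+|p|)K$ in place of $K$. Replace $\Lambda(Q\times\{0\})$ by the image under $\Lambda$ of the graph of $\gamma_\beta$. For small $\beta$ the new surface is the graph of a function $\tilde\gamma$, and $\tilde\gamma\to\gamma$ in $C^1$ as $\beta\downarrow0$.

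So for small $\beta$ the function $\tilde\gamma$ has a $K$-Lipschitz Tanaka function $u$ over $Q'$. On the inserted piece, $(2+|p|)\mu_{\tilde\gamma}$ dominates the area measure. The area measure of the graph of $\gamma_\beta$ in turn dominates $\mu_{\gamma_\beta}$. Hence $(2+|p|)r^{-1}u\circ\Lambda$ is a $K'$-Lipschitz Tanaka function for $\gamma_\beta$, which is impossible.

By Baire's theorem, (i) holds on a dense $G_\delta$ set. For such $\gamma$, Lemma \ref{lem:w} shows that the closed set $Z$ is dense in $\Gamma$, so $Z=\Gamma$. Now (ii) and (iii) follow from Lemma \ref{lem:expl}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:FP}}]
Let $(\rho_0,m_0)$ be the pair in \eqref{eq:occ} for a control as in Theorem \ref{thm:main}(ii) and $\tau=T$. Then $\int f_\phi\,\ud\rho_0=\infty$. Since $f_\phi$ is l.s.c., Fatou's lemma gives numbers $\eta_k>0$ with $\int f_\phi\,(\rho_0*\vartheta_{\eta_k})\,\ud x\ge2^k$. With $p_1$ the standard Gaussian density, put
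\[
\rho=p_1+\sum_k2^{-k}\rho_0*\vartheta_{\eta_k},\qquad m=\nabla p_1+\sum_k2^{-k}m_0*\vartheta_{\eta_k}.
\]
Both are integrable functions, $\rho>0$, $\Delta\rho=\dv m$ and $\int f_\phi\rho=\infty$. Take $b=m/\rho$ and normalise $\rho$.
\end{proof}

\appendix
\section{The planar case}

Identify $\R^2$ with $\mathbb C$. For $k\in L^1\cap L^\infty(\mathbb C)$ let $\mathcal Ck=\frac1{2\pi\zeta}*k$. This is the unique continuous solution of $2\bar\partial F=k$ that vanishes at infinity. The Cauchy integral is bounded in $L^2$ on Lipschitz graphs \cite{CMM}. By \cite[Theorem 9.1]{NTV} it follows that
\begin{equation}\label{eq:weak}
\mu\big(|\mathcal Ck|>\lambda\big)\le C\|k\|_1/\lambda,\qquad\lambda>0 .
\end{equation}
We combine this with holomorphic cut-offs, a device from the interpolation theory of Hardy spaces (see \cite{Ki}).

\begin{proof}[{\bf Proof of Proposition \ref{prop:plane}}]
As before, it suffices to prove \eqref{eq:tan} for continuous $\phi$ with compact support. Convolve \eqref{eq:occ} with $\vartheta_\eta$ and, in the vertical variable, with $\phi(-\cdot)$. We obtain smooth functions $\rho\ge0$ and $m$, vanishing at infinity, with
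\[
\Delta\rho=\dv m,\qquad\|m\|_1\le\|\phi\|_1\|m_0\|,\qquad\int\rho\,\ud\mu=\E\int_0^\tau(f_\phi*\vartheta_\eta)(X_s)\,\ud s .
\]
Let $F=\mathcal Cm$. Then $\Delta\operatorname{Re}F=\dv m$, so $\operatorname{Re}F=\rho\ge0$ by Liouville's theorem.

For $\lambda>0$ let $H_\lambda(\zeta)=\lambda\zeta^2/(\lambda+\zeta)^2$. On the half-plane $\operatorname{Re}\zeta\ge0$,
\[
|H_\lambda(\zeta)|>\frac\lambda4\ \text{ if }|\zeta|>\lambda,\qquad|H_\lambda'(\zeta)|\le\frac{2\lambda^2|\zeta|}{(\lambda^2+|\zeta|^2)^{3/2}} .
\]
The chain rule gives $H_\lambda(F)=\mathcal C(H_\lambda'(F)m)$. Hence, by \eqref{eq:weak},
\[
\int\rho\,\ud\mu\le\int_0^\infty\mu(|F|>\lambda)\,\ud\lambda\le C\int_{\mathbb C}|m|\int_0^\infty\frac{\lambda|F|\,\ud\lambda}{(\lambda^2+|F|^2)^{3/2}}\le C\|m\|_1 .
\]
Letting $\eta\downarrow0$ and using Fatou's lemma and \eqref{eq:occ}, we obtain \eqref{eq:tan}.
\end{proof}

\end{document}
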